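# A Step-Size Threshold for Generalised Blurring Mean-Shift on Two Parallel Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised Gaussian blurring mean-shift (GGBMS) clusters a dataset by repeatedly applying a filter $\phi(\mathbf P)$ of its random-walk matrix and then rebuilding that matrix. In experiments, explicit, implicit and exponential filters find the same clusters, which favours the cheapest of them. We show that, in general, more iterations cannot make up for a small step size. For any fixed $M>1$ and large $N$, we construct two parallel rows of $N$ points, with spacings close to 1, at distance $M$. Each of these filters fails on them if its step size is a polylogarithmic factor below $N^{2M^2/(M^2-1)}$ (over-relaxed steps are assumed bounded away from 2). For every fixed bandwidth, the rows keep a length of order $N$ for as long as they stay apart. A polylogarithmic factor above this threshold, one iteration of the power or exponential filter succeeds. Except for over-relaxed steps, the same holds with high probability when the rows share independent uniform spacings. For $1<M<2$, we also construct two rings that no schedule of bandwidths and nonnegative, nondecreasing polynomial filters of degree at most $N$ can separate.

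---

Gaussian blurring mean-shift (GBMS) [9, 8, 4] moves every data point to a weighted average of the data, and repeats. Given points $\mathbf x_i$, the rows of a matrix $\mathbf X$, and a bandwidth $\sigma>0$, put

$$\beta=\frac1{2\sigma^2},\qquad w(x)=e^{-\beta x^2},\qquad w_{ii'}=w(\|\mathbf x_i-\mathbf x_{i'}\|),\qquad d_i=\sum_{i'}w_{ii'} .$$

The random-walk matrix $\mathbf P$ has entries $p_{ii'}=w_{ii'}/d_i$ and spectrum in $[0,1]$. GBMS iterates $\tilde{\mathbf X}=\mathbf P\mathbf X$, recomputing $\mathbf P$ each time.

Carreira-Perpiñán [5] generalised the update to $\tilde{\mathbf X}=\phi(\mathbf P)\mathbf X$ and studied four families of filters, each with a step size. His experiments suggested that a change of filter can be offset by a change of bandwidth, so that one should use the fastest filter, a slightly over-relaxed explicit step. He also posed the problem of designing optimal filters (see also [6]).

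We give lower bounds on what such choices can achieve. For a single iteration, a lower bound is an eigenvalue computation. The difficulty is to exclude every bandwidth and every number of iterations, because the data and the matrix evolve together. Section 1 defines the filters and datasets, and section 2 gives the threshold. Section 3 compares GGBMS with spectral clustering and treats adaptive schedules. Section 4 discusses cost and section 5 earlier work. The proofs are in the appendices.

## 1. Filters and ladders

The families of [5] are:

- **Explicit-$\eta$:** $\phi(r)=1-\eta+\eta r$, called *over-relaxed* if $\eta>1$. GBMS is $\eta=1$.
- **Explicit-$n$** (the power filter): $\phi(r)=r^n$.
- **Implicit-$\eta$:** $\phi(r)=1/(1+\eta-\eta r)$.
- **Exponential-$\eta$:** $\phi(r)=e^{-\eta(1-r)}$.

In every case the step size equals $\phi'(1)$, and we denote it by $\eta$. We call a filter *averaging* if $0<\eta<\infty$ and

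$$\phi(r)=\sum_{k\ge0}a_kr^k,\qquad a_k\ge0,\qquad \sum_k a_k=1,\qquad \phi(1-u)\le\frac1{1+\eta u}\quad(0\le u\le1).\tag{1}$$

All the filters above are averaging except the over-relaxed ones, which violate only $a_0\ge0$. For those we assume $\eta\le\eta_0$, for an arbitrary fixed $\eta_0\in(1,2)$.

Fix $M>1$. A **ladder** is a dataset $\{x_1,\dots,x_N\}\times\{0,M\}\subset\mathbb R^2$ whose gaps $g_i=x_{i+1}-x_i$ lie in $[\frac12,1]$. Its clusters are its two rows. We use two kinds.

- The **random ladder** has independent gaps, uniform on $[\frac12,1]$.
- For the **ruler ladder**, let $m=2^J$ be the least power of two with $m\ge100M$, and put $\delta=1/(Jm)$ and $\gamma_j=1-(J-j)\delta$ for $0\le j\le J$. Take $N$ a multiple of $m$ and $g_i=\gamma_j$, where $j\le J$ is the largest index such that $2^j$ divides $i$. All these gaps lie in $[0.99,1]$.

Under GGBMS the two rows remain parallel copies of each other. Let $\ell_\tau$ be their length and $p_\tau$ their distance after $\tau$ iterations. Fix a tolerance $\varepsilon\in(0,1]$. A run **separates** the ladder if $\ell_\tau\le\varepsilon<p_\tau$ for some $\tau$, that is, if each cluster has become nearly a point while the two are still distinct. This grants the algorithm a perfect stopping rule. We consider the exact, unaccelerated iteration, with $\phi$ and $\sigma$ fixed during a run unless stated otherwise.

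## 2. Analysis of the step-size threshold

Let
$$\Theta=\frac{2M^2}{M^2-1}>2 .$$
For large $N$ we prove the following (Theorems A.1 and A.2). The constants $c,C>0$ depend only on $M$, $\varepsilon$ and $\eta_0$.

- On the ruler ladder, every averaging filter with $\eta\le N^\Theta/(\log N)^C$, and every over-relaxed filter with $\eta\le\eta_0$, fails at every bandwidth. Indeed $\ell_\tau\ge cN$ whenever $p_\tau>\varepsilon$.
- With probability tending to 1, the random ladder has the same property, simultaneously for all those averaging filters and all bandwidths.
- On every ladder, explicit-$n$ and exponential-$\eta$ succeed in one iteration, at a suitable bandwidth, if $\eta\ge CN^\Theta(\log N)^{\Theta/2}$.

| Method | Least step size that separates the ruler ladder |
|---|---|
| explicit-$\eta$ with $\eta\le\eta_0$, including GBMS | none does |
| explicit-$n$ | $N^{\Theta+o(1)}$ |
| exponential-$\eta$ | $N^{\Theta+o(1)}$ |
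| implicit-$\eta$ | between $N^{\Theta-o(1)}$ and $CN^{3\Theta/2}$ |
| best averaging filter | $N^{\Theta+o(1)}$ |

*Table 1. Thresholds when the bandwidth and the number of iterations are chosen freely.*

The exponent has a simple explanation. To keep the rows apart for even one iteration we need $\eta w(M)\lesssim1$. To diffuse along a whole row in one iteration we need $\eta w(1)\gtrsim N^2$. Eliminating $\sigma$ gives $\eta\gtrsim N^\Theta$.

The lower bound says that this diffusion cannot be spread over many iterations. With a wide kernel, the rows meet before they have time to contract. With a narrow kernel, short gaps close and long gaps open, until each row consists of pieces that are farther from one another than from the other row.

## 3. Relation with spectral clustering

Running GBMS for $n$ iterations with $\mathbf P$ frozen is the same as one iteration of explicit-$n$. The frozen iteration, which is the power method behind spectral clustering, therefore separates every ladder at a suitable bandwidth. GBMS itself never separates a large ruler ladder. On these data, rebuilding $\mathbf P$ is the cause of failure.

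One might hope to do better by leaving the class (1), or by changing the filter and bandwidth during the run. The link with spectral clustering in [5] rests on $\phi$ preserving the order of the eigenvalues. It is thus natural to allow any nondecreasing $\phi:[0,1]\to[0,1]$ with $\phi(1)=1$.

Theorem B.1 covers all polynomials of this kind, for $1<M<2$. The dataset consists of two coaxial rings of $N$ points at distance $M$, with gaps alternating between 1 and a fixed $g\in(M-1,1)$. Each iteration may use a new bandwidth and a new filter, chosen with knowledge of the answer. Suppose the degrees are at most $N^\kappa$, for a fixed

$$\kappa<\frac{M^2-g^2}{M^2-1}.\tag{2}$$

Then the ratio of the rings' radius to their distance never falls below $1-o(1)$ times its initial value. The value $\kappa=1$ always satisfies (2).

Some hypothesis on the shape of $\phi$ is needed here. The coordinates of a ring involve only two eigenvalues of $\mathbf P$, and a quadratic vanishing at both collapses the ring at once.

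## 4. Computational cost

As in [5], take one product $\mathbf P\mathbf X$ as the unit of cost and count arithmetic operations. An iteration of explicit-$n$ costs $n$ units, so separating the ruler ladder with it costs at least $N^{\Theta-o(1)}$ units. An implicit iteration costs $O(N)$ units by Gaussian elimination, whatever the step size, and one such iteration suffices. Explicit-$\eta$ with $\eta\le\eta_0$ does not succeed at any cost. On this dataset the advantage that explicit updates had over implicit ones in [5] is reversed.

On the rings, every successful schedule of the kind in section 3 contains a polynomial of degree above $N$. Applying it by Horner's rule costs at least the order of a direct linear solve.

## 5. Related work

The blurring iteration is due to Fukunaga and Hostetler [9]. Its convergence was studied by Cheng [8], Chen [7], and Yamasaki and Tanaka [14]. Its order on Gaussian data was found in [4] and extended to general filters in [5]. We borrow from [4, 5] the observation that the coordinates of a product evolve separately. These works do not give lower bounds on the step size needed to reach a given clustering, and we know of no earlier such bound valid for all bandwidths and iteration counts.

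The closest observation is in the work of Huguet et al. [11] on diffusion condensation [2], a variant of the same iteration. They show numerically that $\mathbf P$ shatters a two-moons dataset which $\mathbf P^3$ clusters correctly. Table 1 determines the power needed to prevent this on ladders. They also relate condensation to centroid linkage, and the staged merging in our proof is a quantitative instance of that picture. Bruno, Pasqualotto and Agazzi [3] prove that nearly uniform data develop periodic structure under related self-attention dynamics, on logarithmic time scales.

For a frozen matrix, the window between mixing within clusters and mixing across them is well understood; see Maggioni and Murphy [13]. Our upper bound is a routine estimate of that type, included to show that the lower bound is sharp. Pairs of elongated clusters are standard test cases for spectral methods [12, 10].

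## 6. Conclusion

The step size of GGBMS limits which clusterings it can find. For averaging filters on ruler and random ladders, unlimited iteration saves at most a polylogarithmic factor in step size over a single application of the best filter. The results are asymptotic and we have not optimised the constants, so they do not conflict with the experiments in [5].

Three questions remain open: the exact exponent of the implicit filter, the behaviour of over-relaxed steps on the random ladder, and adaptive schedules for $M\ge2$.

## A. Results for ladders

Constants $c,C>0$ depend only on $M,\varepsilon,\eta_0$ and may change from line to line. All $o(1)$ terms refer to $N\to\infty$ and are uniform in the filter, bandwidth and iteration. We write $\operatorname{osc}\mathbf y=\max_i y_i-\min_i y_i$.

Let $K=(2J+1)m$. Call a ladder **rough** if:

- **(R1)** every $\lceil(\log N)^{K+2}\rceil$ consecutive gaps contain a *copy of the pattern*, meaning $K$ consecutive gaps that agree to within $1/\log N$ with the first $K$ gaps of the ruler ladder;
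- **(R2)** at most $2N/m$ gaps exceed $1-3\delta/4$.

The ruler ladder is rough for large $N$. In the random ladder, $K$ given consecutive gaps form a copy with probability at least $(2/\log N)^K$, so (R1) fails with probability at most $Ne^{-c\log^2N}$. A gap exceeds $1-3\delta/4$ with probability $3\delta/2<1/m$, so (R2) follows from the law of large numbers. Thus the random ladder is rough with probability tending to 1.

**Theorem A.1.** *Fix $M>1$, $\varepsilon\in(0,1]$ and $\eta_0\in(1,2)$. There are $c,C_0>0$ such that the following holds for all large $N$. Run GGBMS with any fixed bandwidth, either*

*(a) on a rough ladder, with an averaging filter of step size $\eta\le N^\Theta/(\log N)^{C_0}$, or*

*(b) on the ruler ladder, with explicit-$\eta$ and $1<\eta\le\eta_0$.*

*Then $\ell_\tau\ge cN$ for every $\tau$ such that $p_\tau>\varepsilon$.*

*Proof.* Fix $\tau\ge1$ with $p_\tau>\varepsilon$.

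**Reduction to one row.** The random-walk matrix of a product dataset is a Kronecker product $\mathbf P_1\otimes\mathbf P_2$, and $\phi(\mathbf P_1\otimes\mathbf P_2)(\mathbf x\otimes\mathbf 1)=(\phi(\mathbf P_1)\mathbf x)\otimes\mathbf 1$. The same holds for the other factor. So the row $\mathbf x=(x_i)$ and the pair $\{0,M\}$ each follow GGBMS on their own. From now on $\mathbf P$ belongs to the row. The pair obeys

$$\tilde p=|\phi(\lambda(p))|\,p,\qquad \lambda(p)=\tanh(\beta p^2/2),\qquad w(p)\le1-\lambda(p)\le2w(p).\tag{3}$$

By (1), each iteration multiplies $p$ by at most $(1+\eta w(M))^{-1}$ in case (a). In case (b) the factor is at most the larger of this and $\eta_0-1$. Since $(1+\eta w(M))^\tau\ge1+\tau\eta w(M)$, both cases give

$$\eta\tau\le C/w(M).\tag{4}$$

**Elementary estimates.** For a vector $\mathbf y$, let $F(x)=\sum_ip(i|x)y_i$, where the probabilities $p(i|x)$ are proportional to $w(x-x_i)$. Then $(\mathbf P\mathbf y)_i=F(x_i)$ and

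$$F'(x)=2\beta\operatorname{Cov}_{p(\cdot|x)}(\mathbf x,\mathbf y).\tag{5}$$

This is nonnegative if $y_i$ is a nondecreasing function of $x_i$. By induction, every $\mathbf P^k\mathbf x$ is a nondecreasing function of position. In particular, averaging filters preserve the order of the points and satisfy $\tilde\ell\ge a_0\ell$.

Jensen's inequality gives

$$|(\mathbf P\mathbf x)_i-x_i|^2\le\sum_{i'}p_{ii'}|x_i-x_{i'}|^2\le\frac1\beta\log\sum_{i'}\frac{p_{ii'}}{w_{ii'}}=\frac1\beta\log\frac N{d_i}.\tag{6}$$

The matrix $\mathbf P$ is self-adjoint for $\langle\mathbf y,\mathbf z\rangle=\sum_i d_iy_iz_i$, where $d_i\ge1$. Write $\|\cdot\|$ for this norm, and put

$$\mathcal E(\mathbf y)=\langle\mathbf y,(\mathbf I-\mathbf P)\mathbf y\rangle=\sum_{i<i'}w_{ii'}(y_i-y_{i'})^2 .$$

An averaging filter satisfies $u\phi(1-u)^2\le\min\{u,1/\eta\}$ and, by convexity, $0\le1-\phi(1-u)\le\min\{1,\eta u\}$. Hence

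$$\mathcal E(\phi(\mathbf P)\mathbf y)\le\min\{\mathcal E(\mathbf y),\|\mathbf y\|^2/\eta\},\qquad \|\mathbf y-\phi(\mathbf P)\mathbf y\|^2\le\min\{\|\mathbf y\|^2,\eta\,\mathcal E(\mathbf y)\}.\tag{7}$$

We now distinguish three ranges of bandwidth.

**Very wide kernels: $\sigma\ge N^{1/4}$.** Here $\lambda(p)=o(1)$. Since $p_1>\varepsilon$, we get $|a_0|\ge\varepsilon/(2M)$.

In case (a), convexity gives $\phi(\lambda)\le a_0+\lambda(1-a_0)\le\sqrt{a_0}$ for large $N$. So $a_0^{\tau/2}\ge\varepsilon/M$, and $\ell_\tau\ge a_0^\tau\ell_0\ge(\varepsilon/M)^2\ell_0$.

In case (b), $\tau$ is bounded by (4), and each iteration at most triples the length. Suppose $\ell_\tau/N\to0$ along a sequence of instances. Pass to a subsequence on which $\tau$ is constant, $a_0$ has a nonzero limit, and $\sigma/N$ has a limit in $[0,\infty]$.

- If $\sigma/N\to\infty$, then $\operatorname{osc}(\mathbf P\mathbf x)\le(1-w(\ell))\ell=o(\ell)$. So $\tilde\ell\ge(|a_0|-o(1))\ell$ at each iteration.
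- If $\sigma/N\to0$, cut the row into cells of width $\sigma$ to see that $\sum_i1/d_i\le2(1+\ell/\sigma)$. By (6) and concavity of the logarithm, the mean squared displacement per iteration is at most $8\sigma^2\log(2+CN/\sigma)=o(N^2)$. So the standard deviation of the row stays of order $N$.
- Otherwise, rescale by $1/N$. The initial empirical measures converge to a uniform law on an interval. If the measures converge at some iteration, the update maps converge locally uniformly to a real-analytic function, equal to a nonzero multiple of $x$ plus a bounded term. This function is not constant, so its level sets are countable and it maps atomless measures to atomless measures. By induction, the limit measure at time $\tau$ is not a point mass.

Each alternative contradicts $\ell_\tau/N\to0$.

**Wide kernels: $\sigma<N^{1/4}$ and $w(M)\ge N^{-1/2}$.** We have $\|\mathbf P^k\mathbf x-\mathbf x\|_\infty\le k\|\mathbf P\mathbf x-\mathbf x\|_\infty$ and $\sum_k ka_k=\eta$. By (4) and (6), no point moves more than $\eta\tau\sigma\sqrt{2\log N}=o(N)$ in total.

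**Narrow kernels: $w(M)<N^{-1/2}$.** This case takes up the rest of the proof. Now $\log N\le2M^2\beta$. Call a quantity *negligible* if it is $O(e^{-c\beta})$. It stays negligible when multiplied by a fixed power of $\beta$ or $\log N$. We first prove two estimates.

*Separated blocks.* Suppose the row is divided into blocks, each with at most $L$ points and diameter at most $L$, whose convex hulls are at least $G$ apart, where $\frac12\le G\le m$. Let $\mathbf P_0$ be the random-walk matrix with all affinities between blocks deleted. Then

$$\|\phi(\mathbf P)\mathbf x-\phi(\mathbf P_0)\mathbf x\|_\infty\le C\eta L^2w(G).\tag{8}$$

To see this, let $\mathbf y=\mathbf P_0^t\mathbf x$. Each entry of $\mathbf y$ lies in the hull of its own block. Summing over the $i'$ outside the block of $i$,

$$|(\mathbf P\mathbf y-\mathbf P_0\mathbf y)_i|=\Big|\frac1{d_i}\sum_{i'}w_{ii'}\big(y_{i'}-(\mathbf P_0\mathbf y)_i\big)\Big|\le2L\sum_{q\ge1}(qG+2L)\,w(qG)\le CL^2w(G).$$

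Now use $\mathbf P^k-\mathbf P_0^k=\sum_{t<k}\mathbf P^{k-1-t}(\mathbf P-\mathbf P_0)\mathbf P_0^t$ and $\sum_k ka_k=\eta$.

*Two tight groups.* Consider an isolated block made of two groups with equally many points. Let $s$ be the larger of the two group diameters, $\Delta\le m$ the distance between the group means, and $\mu$ the mean of the block. Put $\alpha=1-a_0\le\eta_0$. If $\beta s$ is below a small constant, one iteration gives

$$\tilde s\le(1-c\alpha)s,\qquad \tilde\Delta\le\big(1-c\min\{1,\eta w(\Delta)\}\big)\Delta+4\alpha s,\qquad|\tilde\mu-\mu|\le C\alpha\beta s.\tag{9}$$

To prove this, write $\tilde{\mathbf x}=a_0\mathbf x+\sum_{k\ge1}a_k\mathbf y_k$, with $\mathbf y_k=\mathbf P_0^k\mathbf x$. Every $\mathbf y_k$ has oscillation at most $\Delta+2s$.

For $x$ in the hull of one group, the other group has probability $q\le w(\Delta)e^{C\beta s}$ under $p(\cdot|x)$. The covariance in (5) is at most $\operatorname{osc}(\mathbf y)\sum_ip(i|x)|x_i-x|$. For $\mathbf y=\mathbf y_{k-1}$ we therefore get

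$$0\le F'(x)\le2\beta(\Delta+2s)(q\Delta+3s)\le2\beta\Delta^2e^{-\beta\Delta^2}+C\beta s\le\frac2e+C\beta s\le\frac45.$$

So differences within a group are multiplied by a factor in $[1-\alpha,\,1-\alpha/5]$. As $\alpha\le\eta_0<2$, this proves the first bound.

Every entry of $\mathbf P_0$ is at least $w(\Delta)/2$ divided by the number of points in the block. Hence $\operatorname{osc}\mathbf y_k\le(1-w(\Delta)/2)^k(\Delta+2s)$. The signed difference between the group means of $\mathbf y_k$ is nonnegative if $\Delta>2s$, by monotonicity, and is at least $-4s$ otherwise. The new signed difference thus lies between $a_0\Delta-4\alpha s$ and $\phi(1-w(\Delta)/2)\Delta+2\alpha s$. The second bound follows from (1) and $a_0\ge1-\eta_0$.

Finally, $\mathbf P_0$ preserves the degree-weighted mean, and all degrees in the block agree up to a factor $1+O(\beta s)$. This proves the third bound.

Define $h\ge0$ by $\eta w(h)=1$ if $\eta>1$, and put $h=0$ otherwise. Informally, one iteration closes the gaps shorter than $h$.

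**Narrow kernels, large steps: $h\ge1-\delta/2$.** This can happen only in case (a). Since $e^{\beta/4}\le\eta\le N^\Theta$, we have $\beta=O(\log N)$. By (4),

$$\eta w(1)=\eta\,w(M)^{1/M^2}\le C\eta^{2/\Theta}\le CN^2(\log N)^{-2C_0/\Theta}.\tag{10}$$

Cut the initial row at every gap of length at least $1-1/\log N$. By (R1), the pieces have at most $L=C(\log N)^{K+2}$ points. Let $\mathbf z$ replace each point by the first point of its piece. The initial degrees are $1+o(1)$, and $w(1-1/\log N)\le Cw(1)$. Therefore

$$\|\mathbf x-\mathbf z\|^2\le CNL^2,\qquad\mathcal E(\mathbf z)\le CNL^2w(1).$$

Apply (7) to $\mathbf z$ and to $\mathbf x-\mathbf z$. After the first iteration,

$$\mathcal E(\tilde{\mathbf x})\le CNL^2\big(w(1)+w(h)\big),\qquad\|\tilde{\mathbf x}-\mathbf x\|^2\le CNL^2\big(1+\eta w(1)\big).\tag{11}$$

Choose $C_0>\Theta(K+2)$. By (10), the second quantity in (11) is $o(N^3)$, so the standard deviation of the row changes by $o(N)$. The length is at least twice the standard deviation, so $\ell_1\ge N/\sqrt{12}-o(N)\ge N/4$.

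The order of the points is preserved, so $\ell_1$ is the sum of the new gaps $\tilde g_i$. Call $i$ *short* if $g_i\le1-3\delta/4$. The first bound in (11) gives

$$\sum_{i\text{ short}}\tilde g_i^{\,2}\le\frac{\mathcal E(\tilde{\mathbf x})}{w(1-3\delta/4)}=o(N).$$

By Cauchy–Schwarz, the short indices contribute $o(N)$ to $\ell_1$. By (R2), the other indices with $\tilde g_i<4M$ contribute at most $8MN/m\le0.08N$. Hence the new gaps of length at least $4M$ have total length at least $N/8$.

Divide the row into blocks at these gaps. Since $\phi(\mathbf P_0)$ is stochastic, it does not enlarge any block's hull. While the gaps exceed $3M$, estimate (8) with $L=N$ bounds the total growth of each hull up to time $\tau$ by

$$C\eta\tau N^2w(3M)\le C\,w(M)^{-1-4+9}=o(1).$$

By induction on the iteration, each of these gaps keeps at least three quarters of its length. Thus $\ell_\tau\ge3N/32$.

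**Narrow kernels, small steps: $h<1-\delta/2$.** We treat the ruler ladder first, in both cases (a) and (b).

For $j\le J$, a *$j$-block* is a set of indices $\{(q-1)2^j+1,\dots,q2^j\}$. Initially it is symmetric about a point, which we call its *centre*. For $j<J$, the two halves of a $(j+1)$-block have centres at a distance $\Delta_j$, where $\Delta_0=\gamma_0$ and $\Delta_{j+1}=2\Delta_j+\delta$. Call the interval between these two centres the *core* of the $(j+1)$-block. The gap between the halves is $\gamma_j$, while gaps between different $(j+1)$-blocks are at least $\gamma_j+\delta$. So different cores are at least $\Delta_j+\delta$ apart. Note also that $\Delta_j\ge\gamma_j$ and $m/4\le\Delta_{J-1}\le m/2$.

Say that the row is in *state $j$* if every $(j+1)$-block, with its halves as the two groups, has $s$ negligible, $\Delta\le\Delta_j+o(1)$, and $\mu$ within $o(1)$ of its centre. Each such block then lies within $o(1)$ of its core. Let $j_0\le J-1$ be the least index with $h<\gamma_{j_0}+\delta/2$.

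*Step 1: the row reaches state $j_0$ in at most one iteration.* If $j_0=0$, the initial row is in that state. Otherwise $h\ge\gamma_{j_0-1}+\delta/2$, so $\eta$ is large and the filter is averaging. By (8), isolating the $(j_0+1)$-blocks changes the first iteration negligibly.

Work in one isolated block, with the origin at its centre, and write $\boldsymbol\Phi=\phi(\mathbf P_0)$. The degrees are $1+o(1)$. For any bounded $\mathbf y$, (7) gives $\mathcal E(\boldsymbol\Phi\mathbf y)\le Cw(h)$. Neighbours within a half have affinity at least $w(\gamma_{j_0-1}+o(1))$. So $\boldsymbol\Phi\mathbf y$ is constant on each half up to a negligible error. Taking $\mathbf y=\mathbf x$ shows that $s$ becomes negligible.

Write $\mathbf x=\mathbf z+\mathbf v$, where $\mathbf z$ is the orthogonal projection of $\mathbf x$ onto the vectors constant on each half. Taking $\mathbf y=\boldsymbol\Phi\mathbf v$ shows that $\|\boldsymbol\Phi\mathbf v\|^2=\langle\mathbf v,\boldsymbol\Phi(\boldsymbol\Phi\mathbf v)\rangle$ is negligible. The entries of $\mathbf z$ are $\pm\Delta_{j_0}/2+o(1)$ and $\boldsymbol\Phi$ is stochastic, so the new $\Delta$ is at most $\Delta_{j_0}+o(1)$. The degree-weighted mean is preserved, so the new $\mu$ is $o(1)$.

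*Step 2: one stage of merging.* Suppose the row is in state $j$, with $j_0\le j\le J-1$. Run

$$T_j=\Big\lceil\beta+\frac1{\eta\,w(\Delta_j+\delta/2)}\Big\rceil$$

iterations. While the $(j+1)$-blocks are at least $G=\Delta_j+3\delta/4$ apart, each iteration differs from the isolated one by at most $\xi=C\eta L^2w(G)$, by (8) with $L=2m$. Since $h<\Delta_j+\delta/2$, we have $\eta T_j\le(\beta+2)/w(\Delta_j+\delta/2)$. So $T_j\xi$ is negligible.

The first bound in (9) becomes $\tilde s\le(1-c\alpha)s+2\xi$. Summing it shows that both $s$ and the cumulative sum of $\alpha s$ stay negligible during the stage. By the other two bounds, $\mu$ moves negligibly and $\Delta$ increases at most negligibly. Every block therefore stays within $o(1)$ of its core. By induction on the iteration, this justifies the assumed separation and the use of (9) throughout the stage.

Moreover, $T_j\min\{1,\eta w(\Delta_j+\delta/4)\}\ge\beta$, so $\Delta$ is negligible at the end. Each $(j+1)$-block then has negligible diameter and lies within $o(1)$ of its centre. If $j<J-1$, the row is in state $j+1$.

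*Step 3: the rows meet before the last stage ends.* Since $\Delta_{J-1}\ge25M$, we have $\eta T_{J-1}\ge1/w(25M)$, which exceeds $\eta\tau$ by (4). So time $\tau$ falls within the stages just described. Up to that time no point has moved more than $m+o(1)$, and $\ell_\tau\ge\ell_0-O(1)$.

*Step 4: rough ladders.* Now let the ladder be rough and the filter averaging. By (R1), choose disjoint copies of the pattern such that the stretches between them, and at the two ends, have $O((\log N)^{K+2})$ points. Each copy comprises $2J+1$ *periods* of $m$ points, which lie within $o(1)$ of a translate of the ruler positions. Define blocks, centres and cores from that translate. In state $j$, impose the conditions only on blocks inside the copies, excluding the $j$ outermost periods at each end of a copy.

During stage $j$, partition the row as follows. Keep the $(j+1)$-blocks of each copy, excluding its $j+1$ outermost periods at each end. Gather all remaining points into maximal runs of consecutive indices, which we call *residual blocks*. Then (8) applies with $L=C(\log N)^{K+2}$, and $T_j\xi$ is still negligible.

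Because order is preserved, the endpoint of a residual block that faces a kept block belongs to a block controlled by state $j$. At the start of the stage it is therefore at least $\Delta_j+\delta-o(1)$ from the kept block's core. Because $\phi(\mathbf P_0)$ is stochastic, residual hulls grow by at most $T_j\xi$ at each end. So Step 2 applies to the kept blocks.

Step 1 applies as well, keeping all but the outermost period at each end of a copy. The central period of every copy is kept throughout, so its points move at most $m+o(1)$. Using the first and last copies, $\ell_\tau\ge\ell_0-O((\log N)^{K+2})$. $\square$

**Theorem A.2.** *Fix $M>1$ and $\varepsilon\in(0,1]$. For a sufficiently large constant $C$ and all large $N$, one iteration at a suitable bandwidth separates every ladder, if the filter is*

- *explicit-$n$ or exponential-$\eta$, with step size $\eta\ge CN^\Theta(\log N)^{\Theta/2}$, or*
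- *implicit-$\eta$, with $\eta\ge CN^{3\Theta/2}$.*

*Proof.* Choose $\sigma$ so that $\eta w(M)=(M-1)/(4M)$. By (3) and $\phi(1-u)\ge1-\eta u$, we get $p_1\ge(M+1)/2>\varepsilon$.

For large $N$ all degrees of the row are at most 2. By Cauchy–Schwarz along the row, $(\operatorname{osc}\mathbf y)^2\le N\mathcal E(\mathbf y)/w(1)$. If $\mathbf y\perp\mathbf 1$, then also $\|\mathbf y\|^2\le2N(\operatorname{osc}\mathbf y)^2$. So the nonzero eigenvalues of $\mathbf I-\mathbf P$ are at least $u_1=w(1)/(2N^2)$, and $\eta u_1\ge c\,\eta^{2/\Theta}/N^2$. Centre $\mathbf x$ so that $\mathbf x\perp\mathbf 1$. Then $\|\mathbf x\|^2\le2N^3$ and

$$\ell_1^2\le\frac N{w(1)}\,\mathcal E(\phi(\mathbf P)\mathbf x)\le N^2\max_{u_1\le u\le1}\frac u{u_1}\,\phi(1-u)^2.$$

For the first two families $\phi(1-u)\le e^{-\eta u}$ and $\eta u_1\ge\frac12$, so $\ell_1\le Ne^{-\eta u_1}$. For the implicit filter, $\ell_1\le N/(\eta u_1)$. Under the stated conditions both bounds are at most $\varepsilon$. $\square$

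## B. Adaptive schedules on two rings

Let $N=2Q$ and $\theta=\pi/Q$. The ring consists of the points $Re^{\mathrm i(\pm\omega+2q\theta)}\in\mathbb C$, for $0\le q<Q$. The initial radius $R_0$ and angle $\omega_0\in(0,\theta/2)$ are fixed by requiring the gaps $2R\sin\omega$ and $2R\sin(\theta-\omega)$ to equal $g$ and 1. Thus $R_0$ is of order $N$. The dataset is the product of the ring with $\{0,M\}$. In this appendix, constants depend only on $M$, $g$ and $\kappa$.

We use Markov's inequality [1]: a real polynomial $f$ of degree at most $n$ on an interval of length $L$ satisfies $\max|f'|\le(2n^2/L)\max|f|$.

**Theorem B.1.** *Fix $0<g<1$, $1<M<1+g$ and $\kappa$ satisfying (2). At each iteration use an arbitrary bandwidth and an arbitrary nondecreasing polynomial $\phi:[0,1]\to[0,1]$ with $\phi(1)=1$ and degree at most $N^\kappa$. Then the radius $R_\tau$ of the rings and their distance $p_\tau$ satisfy*

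$$R_\tau\ge(1-o(1))\,\frac{R_0}M\,p_\tau$$

*as $N\to\infty$, uniformly in $\tau$ and in the schedule.*

*Proof.* As before, the ring and the pair evolve separately, and the pair obeys (3). Once $p=0$ there is nothing to prove.

**Reduction to a $2\times2$ matrix.** The ring is the orbit of $z=Re^{\mathrm i\omega}$ under the dihedral group of order $N$. Summing over the elements $H$ of this group, put

$$d=\sum_Hw(|z-Hz|),\qquad B=\frac1d\sum_Hw(|z-Hz|)\,H .$$

The matrix $\mathbf P$ sends the configuration $(Hy)_H$ to $(HBy)_H$. So the new ring is the orbit of $\tilde z=\phi(B)z$. The matrix $B$ is symmetric. Its eigenvalues $1-u_+\ge1-u_-$ are eigenvalues of $\mathbf P$, and

$$y\cdot(I-B)y=\frac1{2d}\sum_Hw(|z-Hz|)\,|y-Hy|^2.\tag{12}$$

Write $\phi_\pm=\phi(1-u_\pm)$, so that $0\le\phi_-\le\phi_+\le1$.

**The angle never increases.** Suppose $0<\omega<\theta/2$. The rotations contribute a multiple of the identity to $B$. The reflections contribute the map $y\mapsto b\bar y$, where $b$ is a positive multiple of

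$$\sum_qe^{t\cos\psi_q}e^{2\mathrm iq\theta},\qquad t=2\beta R^2,\quad\psi_q=2q\theta-2\omega.$$

Pairing $q$ with $-q$ shows that $\operatorname{Im}b>0$.

The numbers $y_q=\cos\psi_q$ are the $Q$ distinct roots of $T_Q(y)=\cos(2Q\omega)$, where $T_Q$ is the Chebyshev polynomial. They satisfy $T_Q'(y_q)=-Q\sin(2Q\omega)/\sin\psi_q$. So $\operatorname{Im}(be^{-2\mathrm i\omega})$ is a positive multiple of

$$\sum_qe^{ty_q}\sin\psi_q=-Q\sin(2Q\omega)\sum_q\frac{e^{ty_q}}{T_Q'(y_q)}.$$

The last sum is $2^{1-Q}$ times a divided difference of $e^{ty}$, and is therefore positive. Hence $0<\arg b<2\omega$, and the leading eigenvector of $B$ has angle $\chi=\frac12\arg b\in(0,\omega)$.

If $\phi_+>0$, resolving $z$ along the two eigenvectors gives

$$\tan(\tilde\omega-\chi)=\frac{\phi_-}{\phi_+}\tan(\omega-\chi),\qquad\tilde R\cos(\tilde\omega-\chi)=\phi_+R\cos(\omega-\chi).\tag{13}$$

Thus $\chi\le\tilde\omega\le\omega$. Put $\rho=R\cos\omega$. Since $\cos(x-\chi)/\cos x$ increases with $x$, (13) also gives $\tilde\rho\ge\phi_+\rho$.

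Call an iteration *useful* if $1-u_+<\lambda(p)$. In any other iteration $\tilde p\le\phi_+p$, because $\phi$ is nondecreasing. Then either $\tilde p=0$ or $\rho/p$ does not decrease.

**Useful iterations need a narrow kernel.** Fix $M'\in(M,1+g)$ such that $\kappa<\kappa':=(M'^2-g^2)/(M'^2-1)$. Assume inductively that $0<p/\rho\le M'/\rho_0$. Rescale the data and the bandwidth so that $\rho=\rho_0$. Then $p\le M'$, the short gap is $S=2\rho\tan\omega\le g$, and the long gap is $G=1+(g-S)\cos\theta\ge1$.

Suppose first that $\beta<1/N$. The Rayleigh quotient of $B$ at $z$ is the mean of $\cos\psi$ over the ring under weights proportional to $e^{t\cos\psi}$, where $\psi$ is the angle from $z$. This mean vanishes at $t=0$. Its derivative in $t$ is a variance, which is at least $e^{-2t}/2$. So $1-u_+\ge c\min\{1,\beta N^2\}>\beta p^2/2\ge\lambda(p)$, and the iteration is not useful.

Suppose next that $\beta\ge1/N$ and $w(M')\ge N^{-1/2}$. Taking $y=z$ in (12) and using (6), which holds in any dimension, we get $u_+\le C(\log N)/N<w(p)\le1-\lambda(p)$. Again the iteration is not useful.

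So in a useful iteration $\beta\ge c\log N$. For $1\le|q|\le Q/2$, the two group elements that carry $z$ to angles $\pm\omega+2q\theta$ move the unit vector $y=1$ by at most $2|q|\theta$. They move $z$ by at least $\max\{G,2|q|G/\pi\}$. The two elements with $q=0$ fix $y$. Hence (12) gives

$$u_+\cos^2\chi+u_-\sin^2\chi\le CN^{-2}w(G).\tag{14}$$

Usefulness now yields $w(p)\le CN^{-2}w(G)$, which has two consequences. First, $G<M'$, so $S\ge c$ and $\omega\ge c\theta$. Second, $\beta(M'^2-1)\ge2\log N-C$.

Since $S\ge c$, we have $d\le2$. Taking $y=\mathrm i$ in (12) and keeping only the conjugation gives $u_-\ge w(S)$. With (14),

$$\frac{u_+}{u_-}+\sin^2\chi\le CN^{-2}e^{-\beta(1-g^2)}\le CN^{-2\kappa'}.$$

As $\kappa'>1$, this shows in particular that $\chi=o(\theta)$.

**Useful iterations achieve little in total.** The polynomial $f(u)=1-\phi(1-u)$ vanishes at 0, and on $[0,u_-]$ it takes values in $[0,1-\phi_-]$. Markov's inequality gives

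$$1-\phi_+\le2N^{2\kappa}\,\frac{u_+}{u_-}\,(1-\phi_-)=o(1)\,(1-\phi_-).$$

So $\phi_+=1-o(1)$ and $1-\phi_+\le o(1)(\phi_+-\phi_-)$. By (13) and $\omega-\chi\ge c\theta$, we also have $\omega-\tilde\omega\ge c\theta(\phi_+-\phi_-)$. Therefore

$$1-\phi_+\le o(1)\,\frac{\omega-\tilde\omega}\theta .$$

The angle starts below $\theta/2$, stays positive and never increases. So the sum of $1-\phi_+$ over all useful iterations so far is $o(1)$. Each of them multiplies $\rho/p$ by at least $\phi_+$, and the other iterations do not decrease it. Hence $\rho/p\ge(1-o(1))\rho_0/M$. This maintains the inductive assumption. Since $\rho=(1-o(1))R$, it also proves the theorem. $\square$
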